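# A Dichotomy for LTL Model Checking under Many Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify model checking under a conjunction of arbitrarily many assumptions drawn from a fixed finite set of LTL, or even ω-regular, patterns. The problem is always in NL, P-complete or coNP-hard, according to a decidable criterion. This yields a parameter, at most the formula length and often much smaller, for which model checking with all LTL operators is fixed-parameter tractable. For prefix-independent patterns, every hard case is coNP-complete or PSPACE-complete. Assuming the nondeterministic exponential time hypothesis, this refinement fails for general LTL patterns.

## I. Introduction

Parameterised complexity looks for a quantity to which the exponential cost of a problem can be confined. For the PSPACE-complete model checking problem of linear temporal logic (LTL) [2], the classical choice is the length of the formula [3]. Lück and Meier [1] tried temporal depth, the number of variables and several width measures instead, and found hardness almost everywhere. They asked for a smaller parameter that gives fixed-parameter tractability for all operators.

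Specifications are often long because they have the form
$$(\psi_1\wedge\dots\wedge\psi_n)\to\chi ,$$
with a short assumption $\psi_i$ for each process or channel. Strong fairness assumptions $\mathsf{GF}p_i\to\mathsf{GF}q_i$ cost only a polynomial in $n$ [4], whereas assumptions $\mathsf Fp_i$ make the problem coNP-hard. Depth and width do not distinguish these cases.

In this paper we determine, for every ω-regular pattern, on which side it lies. We call a pattern *tame* if it has two closure properties, splicing and merging.

1. For a finite set of tame patterns, model checking is in NL or P-complete. A single pattern that is not tame makes it coNP-hard. If all patterns allow splicing, as prefix-independent ones do, the hard cases are coNP-complete or PSPACE-complete. All criteria are decidable (Theorem 8).
2. LTL model checking is fixed-parameter tractable in the branching degree, the length of the longest tame assumption, and the total length of the remaining assumptions and $\chi$. The branching degree is not needed for assumptions that are tame with block length one. Copies of any formula that is not tame are hard even when temporal depth, branching degree and the pathwidths of formula and structure are all bounded (Theorem 9).
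3. There is an LTL pattern whose model checking problem is neither in coNP nor PSPACE-hard, unless the nondeterministic exponential time hypothesis fails (Theorem 10).

### A. Related Work

Earlier classifications restrict the standard temporal operators [2], their nesting and the number of variables [5], or the Boolean connectives [6]; see [7] for a survey. We instead fix arbitrary constraints and allow any number of copies, as Schaefer did for satisfiability [10].

The closest work is that of Emerson and Lei [4]. They showed that fair paths can be found in polynomial time under strong fairness, and that the problem is NP-complete for Boolean combinations of formulas $\mathsf{GF}p$. Our polynomial algorithm generalises their pruning of components. Algorithms for more general fairness assumptions appear in [8], and limits on conjunctive specifications in synthesis in [9].

For finite words, Fleischer and Kufleitner [11] give NP and PSPACE bounds for intersections of languages recognised by monoids. As there, we use alternating letters as memory and cut long witnesses at few positions. Merging is modelled on the closure under union that singles out Streett conditions among Muller conditions [12]. Our repetition property resembles a condition of Cano Gómez and Pin [13]. Runs that contain every finite path are familiar from fair model checking [14], and stable block lengths from [16].

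### B. Organization of this paper

Section II introduces the problem and the closure properties. Section III gives the algorithms, the lower bounds, the parameterisation and the intermediate pattern. Section IV concludes.

## II. Preliminaries

### A. Temporal Logic

We use LTL and finite Kripke structures with total transition relations as in [1]. A *pattern* is an ω-regular language $L$ over $\Sigma=2^P$, where $P$ is a finite set of propositions. Every LTL formula defines a pattern. An *instance* of a pattern is obtained by substituting propositional formulas for the members of $P$. Let $\Gamma$ be a finite set of patterns.

> **Problem:** PATH($\Gamma$)
> **Input:** A Kripke structure $\mathcal A$, a world $w$, and instances $\psi_1,\dots,\psi_n$ of patterns in $\Gamma$, with $n\ge1$.
> **Question:** Does some path from $w$ satisfy every $\psi_i$?

This is the complement of model checking $\neg(\psi_1\wedge\dots\wedge\psi_n)$. It is in PSPACE, since one can guess a lasso in a product of Büchi automata. The guarantee $\chi$ returns in Section III-C.

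**Proposition 1** (see [15]).

1. Every nonempty ω-regular language contains an ultimately periodic word.
2. For each pattern $L$ one can compute a morphism $h$ from $\Sigma^+$ to a finite semigroup with the following property: if $h(u_j)=h(v_j)$ for all $j$, then $u_0u_1\dots\in L$ iff $v_0v_1\dots\in L$.
3. Every finite semigroup $T$ has an idempotent $e$ such that $eTe$ is a group.

We write $u\approx v$, and call $u$ and $v$ equivalent, if $h(u)=h(v)$.

### B. Parameterised Complexity

We follow [1] for FPT, W[1] and para-coNP. The parameters $\mathrm{td}$, $\mathrm{pw}_\varphi$, $\mathrm{pw}_{\mathcal A}$ and $\Delta$ are the temporal depth, the pathwidth of the syntax graph, the pathwidth of the structure and its branching degree.

The exponential time hypothesis (ETH) excludes $2^{o(m)}$-time algorithms for 3SAT with $m$ clauses [17]. Its nondeterministic version (NETH, cf. [18]) states that unsatisfiability of 3CNFs with $\ell$ variables is not in nondeterministic time $2^{o(\ell)}$.

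### C. Closure Properties

Fix $s\ge1$ and call the words of length $s$ *blocks*. Let $u,v,x,y,z$ range over nonempty finite sequences of blocks, and $\gamma$ over infinite ones. Write $u\sim v$ if $u$ and $v$ begin with the same block. A *product* of $x$ and $y$ is an infinite concatenation in which each factor is chosen to be $x$ or $y$. It is a *mixture* if both choices are made infinitely often.

**Definition.** The following properties of $L$ are required for all $u\sim v$, all $x\sim y\sim z$ and all $\gamma$.

- **(S) Splicing.** If $ux\gamma\in L$ and $vy\gamma\in L$, then $uy\gamma\in L$.
- **(R) Repetition.** If $u(xy)^\omega\in L$, then $u\delta\in L$ for some product $\delta$ of $x$ and $y$ that infinitely often chooses $x$ twice in a row.
- **(M) Merging.** If $ux^\omega\in L$ and $vy^\omega\in L$, then $u\delta\in L$ for some mixture $\delta$ of $x$ and $y$.
- **(T) Thinning.** If $ux^\omega\in L$ and $v(yz)^\omega\in L$, then $u\delta\in L$ for some mixture $\delta$ of $x$ and $y$.

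A pattern *has* a property if the property holds for some block length $s$. It is *tame* if it has (S) and (M).

Table I gives examples. Taking $z=y$ shows that (T) implies (M). Merging $u(xy)^\omega$ with $(ux)(yx)^\omega$ shows that (M) implies (R). A pattern is *prefix-independent* if adding or deleting a finite prefix never changes membership. Such patterns have (S).

Splicing also allows loops to be deleted:
$$ux\gamma\in L\ \text{ and }\ x\sim\gamma\quad\Longrightarrow\quad u\gamma\in L. \tag{1}$$
Indeed, write $\gamma=b\gamma'$ with a block $b$, and apply (S) to $u(xb)\gamma'$ and $(ux)b\gamma'$.

Call $s$ *stable* if $h(\Sigma^s)=h(\Sigma^{2s})$. A stable $s$ exists because some power of the set $h(\Sigma)$ is idempotent. For stable $s$, every nonempty finite sequence of blocks is equivalent to a sequence of any prescribed positive number of blocks.

**Lemma 2.** *If one of the four properties holds for $s$, it holds for all multiples of $s$ and for all stable block lengths. It is decidable whether it holds for a given $s$, and whether it holds for some $s$.*

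*Proof.* The claim about multiples is immediate. Let $s_0$ be stable, and replace each block of length $s_0$ by a fixed equivalent block of length $ss_0$. This preserves $\sim$, products and membership in $L$. Hence the property passes from $ss_0$ to $s_0$.

In a violation of (S), we may take $\gamma$ ultimately periodic by Proposition 1. Thus every violation is given by a tuple of finite words. Whether a tuple is a violation can be decided with Büchi automata, and depends only on its first blocks and $h$-values. These range over a computable finite set. ∎

## III. Complexity Results

### A. Algorithms

Let $L_i$ be the pattern of $\psi_i$. By Lemma 2, choose one block length $s$ for which all assumed properties hold. The *block graph* has the paths of $\mathcal A$ with $s$ worlds as its vertices. There is an edge from one vertex to another if their concatenation is a path. Each $\psi_i$ labels every vertex with a block.

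The algorithms try each vertex that begins with $w$, and use a copy of it without incoming edges as the *root*. A *run* is an infinite path from the root. It is *$i$-good* if its $i$-th label sequence lies in $L_i$, and *good* if it is $i$-good for all $i$. Its *limit* is the set of edges it uses infinitely often.

A *loop at $t$* is a sequence $x$ of vertices that begins with $t$ and for which $xt$ is a path. A run *traverses* $x$ wherever it contains $xt$. Equal vertices carry equal blocks, so the closure properties apply to $i$-good runs.

**Lemma 3.** *Let $\pi$ be an $i$-good run with limit $C$.*

1. *Suppose $L_i$ has (R), and let $\sigma$ be a finite path in $C$. Every prefix of $\pi$ extends to an $i$-good run with limit $C$ that contains $\sigma$ infinitely often.*
2. *Suppose $L_i$ has (M), and let $C'$ be the limit of an $i$-good run that shares a vertex with $C$. Every prefix of $\pi$ extends to an $i$-good run with limit $C\cup C'$.*

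*Proof.* For the first part we use induction on $\sigma$. If $\sigma$ has at most one edge, $\pi$ itself suffices. Otherwise let $\sigma=\tau tt'$ with vertices $t,t'$. By induction there is a suitable run for $\tau t$, and by Proposition 1 it can be ultimately periodic. It also contains $tt'$ infinitely often.

Unrolling its period, write this run as $u(xy)^\omega$. Here $u$ extends the given prefix, and $x,y$ are loops at $t$. We can arrange that $x$ begins with $tt'$, ends with $\tau$ and contains every edge of $C$. Then $xx$ contains $\sigma$, and (R) gives the required run.

For the second part, choose $i$-good runs $ux^\omega$ and $vy^\omega$ with limits $C$ and $C'$, where $u$ extends the prefix and $x,y$ are loops at a common vertex. Apply (M). ∎

Let $D(C)$ be the set of edges $f$ such that, for every $i$, some $i$-good run with limit exactly $C$ contains $f$. These runs may differ for different $i$. The next lemma combines them into one.

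**Lemma 4.** *Let all $L_i$ have (S) and (R). Let $C$ be the limit of a run, and let $t$ be a vertex of $C$. There is a loop $g$ at $t$ in $C$ such that a run is good whenever it uses only edges of $D(C)$, eventually stays in $C$, and traverses $g$ infinitely often.*

*Proof.* Assign to each loop at $t$ in $C$ the tuple of the $h$-values of its $n$ label sequences. These tuples form a finite semigroup $T$. Choose $g$ whose value is an idempotent $e$ for which $eTe$ is a group.

**Claim.** *If a run $\pi$ eventually stays in $C$ and traverses $g$ infinitely often, it has arbitrarily long prefixes $u$ such that $ug^\omega$ is a run that is $i$-good for the same indices $i$ as $\pi$.*

Write $\pi=u_0gx_1gx_2g\cdots$ with loops $x_j$ at $t$ in $C$. Infinitely many of the words $gx_1g\cdots x_jg$ have the same value in $eTe$. For two such indices $j<j'$, cancellation shows that $gx_{j+1}g\cdots x_{j'}g$ has value $e$. Double the last $g$ at each of these indices. This does not affect goodness, and it turns $\pi$ into one of its prefixes followed by factors of value $e$. Since $u_0$ can be arbitrarily long, the claim follows.

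Fix $i$. Call a finite path *extendable* if it is a prefix of some $u$ for which $ug^\omega$ is an $i$-good run. By Lemma 3 and the claim, every edge of $D(C)$ is the last edge of an extendable path.

We show by induction that every path from the root within $D(C)$ with at least one edge is extendable. For one edge this holds because the root has no incoming edges. Suppose that $uo$ is extendable, where $u$ is nonempty and $o$ is a vertex, and let $(o,o')\in D(C)$. There are $i$-good runs $uxg^\omega$ and $vyg^\omega$ in which $x$ begins with $o$ and $y$ begins with $oo'$. By (S), $uyg^\omega$ is $i$-good. Hence $uoo'$ is extendable.

Now let $\pi$ be a run as in the lemma, and take a prefix $u$ from the claim. The path $ut$ lies in $D(C)$, so $uxg^\omega$ is $i$-good for some loop $x$ at $t$. By (1), $ug^\omega$ is $i$-good, and therefore so is $\pi$. ∎

**Theorem 5.** *Let every pattern in $\Gamma$ have (S). Then PATH($\Gamma$) is in NP if they all have (R), in P if they all have (M), and in NL if they all have (T).*

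*Proof.* Say that an edge set $C$ *passes* if a path of positive length within $D(C)$ leads from the root to a vertex of $C$. In that case $C$ is the limit of an $i$-good run for each $i$, so $C\subseteq D(C)$. Lemma 4 then gives a good run.

Conversely, $C$ passes if there is a good run $\pi$ with the following property:

> $(*)$ The limit of $\pi$ is contained in $C$, and for each $i$ every prefix of $\pi$ extends to an $i$-good run with limit $C$.

Given $C$, membership of $f$ in $D(C)$ is in NL. For each $i$ in turn, guess an accepting lasso through $f$ in the product with a Büchi automaton for $L_i$. Its cycle must stay in $C$ and visit the edges of $C$ one after another. It remains to find $C$.

*Case (R).* Guess $C$. The limit of a good run satisfies $(*)$.

*Case (M).* Try each vertex $t$, and start with the set $C$ of all edges. For an index $i$, replace $C$ by the union of those limits of $i$-good runs that touch $t$ and are contained in $C$. This union can be computed by lasso searches. Repeat until no index changes $C$, and test whether $C$ passes.

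If a good run visits $t$ infinitely often, its limit survives every step. At the end, $C$ is for each $i$ a union of limits of $i$-good runs through $t$. Lemma 3(2) gives $(*)$.

*Case (T).* Try each vertex $t$. Let $C_i$ be the union of the limits of all $i$-good runs that visit $t$ infinitely often. Let $C$ consist of the edges on loops at $t$ within $\bigcap_iC_i$, and test whether $C$ passes. This is a constant number of stages of NL queries, so it is in NL because NL is closed under complement.

Suppose a good run $\pi$ visits $t$ infinitely often. Its limit lies in $C$. Let $y$ be a loop at $t$ that uses exactly the edges of $C$, and fix $i$. By Lemma 3, some $i$-good run has limit $C_i$ and traverses $y$ infinitely often. We may take it of the form $v(yz)^\omega$ with a loop $z$ at $t$. Any prefix of $\pi$ extends to some $u$ such that $ux^\omega$ is $i$-good for a loop $x$ at $t$ in $C$. Now (T) extends $u$ to an $i$-good run with limit $C$, which proves $(*)$. ∎

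### B. Hardness

Fix a pattern $L$ and a stable block length $s$. We construct graphs with several labellings by blocks. To obtain an input of PATH($\{L\}$), replace each vertex by a chain of $s$ worlds, and give each labelling its own propositions and its own copy of $L$.

**Theorem 6.** *If $L$ is tame but lacks (T), then PATH($\{L\}$) is P-hard under logspace reductions.*

*Proof.* Let $u,v,x,y,z$ violate (T). Consider a graph with two paths, spelling $u$ and $v$, from the root to a vertex $t$, and three loops at $t$ spelling $x,y,z$. Let $C$ be the edge set of the three loops. By Lemma 3(2), $D(C)$ contains $C$ and the path for $u$. Let $g$ be the word spelled by the loop from Lemma 4.

For an infinite concatenation $\gamma$ of the words $x,y,g$ we obtain:

- (a) If only $x$ is used, then $u\gamma\in L$.
- (b) If $g$ is used infinitely often, then $u\gamma\in L$.
- (c) If $g$ is used finitely often and both $x$ and $y$ infinitely often, then $u\gamma\notin L$.

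For (c), delete the finite part containing $g$ by (1). What remains is $u$ followed by a mixture of $x$ and $y$. From now on, replace $u,x,y,g$ by equivalent single blocks.

Take a monotone circuit with constant inputs and output $q_0$. Describe it by implications $q\to\bigvee Q$ with $q\notin Q$: one for each OR gate, two for each AND gate, and one with $Q=\emptyset$ for each false input. The circuit evaluates to true iff these implications have a model in which $q_0$ is true.

The graph has a root followed by a cycle of three layers. The first layer is a dummy vertex, the second is a vertex for $q_0$, and the third has a vertex for every gate and input. Consecutive layers are completely connected. The labelling for $q\to\bigvee Q$ puts $u$ on the root, $y$ on the vertices for $q$, $g$ on those for members of $Q$, and $x$ elsewhere.

Given a model, visit only true gates and inputs, each infinitely often. This run is good by (a) and (b). Conversely, by (c), the gates and inputs that a good run visits infinitely often form a model containing $q_0$. ∎

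**Theorem 7.** *If $L$ is not tame, then PATH($\{L\}$) is NP-hard, and a 3CNF with $m$ clauses reduces to at most $6m$ copies of $L$. If $L$ lacks (R), the problem is PSPACE-hard. Both statements hold for copies on disjoint propositions and structures with $\Delta\le7$ and pathwidth at most $20$.*

*Proof.* As in [2], paths encode assignments. Let $F$ be a 3CNF. A *variable phase* has a layer for each variable, with a vertex for each truth value. A *clause phase* has a layer for each clause, with a vertex for each of the at most seven satisfying assignments of its variables.

The graph consists of a root and four phases, of types variable, clause, variable and clause. Consecutive layers are completely connected, and phase 4 leads back to phase 3. Two consecutive layers of worlds, together with the first layer of phase 3, form a bag of size at most 21.

For every occurrence of a variable $q$ in a clause $K$ we create two labellings. In each phase they observe one layer, that of $q$ or that of $K$. The value of $q$ chosen there selects a left or a right word from the table below. One labelling selects the left word on the value true, and the other selects it on false.

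| Case | Phase 1 | Phase 2 | Phase 3 | Phase 4 |
|---|---|---|---|---|
| 1 | $u$ / $v$ | $x$ / $y$ | $z$ / $z$ | $z$ / $z$ |
| 2 | $u$ / $v$ | $\varepsilon$ / $\varepsilon$ | $x$ / $y$ | $x$ / $y$ |
| 3 | $u$ / $vr$ | $\varepsilon$ / $\varepsilon$ | $x$ / $x$ | $x$ / $z$ |
| 4, unprimed | $u$ / $u$ | $\varepsilon$ / $\varepsilon$ | $xy$ / $xyx$ | $\varepsilon$ / $y$ |
| 4, primed | $u$ / $u$ | $xy$ / $xyx$ | $\varepsilon$ / $y$ | $xy$ / $xyx$ |

The words are specified below. In every case, the first block of the next nonempty selected word is independent of the choices made.

**Claim.** *The vertices can be labelled so that the label sequence of a run is in $L$ iff the concatenation of the selected words is.*

Expand a block $b$ into a long equivalent sequence of blocks. Two of its proper prefixes are equivalent. By stability there are therefore blocks $b^-,e_b,b^+$ with $b^-e_b^kb^+\approx b$ for all $k\ge0$.

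Label the root by $a^-$, where $a$ is the first block of $u$. Consider a vertex that selects a nonempty word $bw'$ with first block $b$, and let $c$ be the first block of the next nonempty word. Label this vertex by a block equivalent to $b^+w'c^-$. Label every other vertex by $e_c$, where $c$ is again the first block of the next nonempty word. Proposition 1 proves the claim.

*Case 1: (S) fails.* Take a violation with ultimately periodic $\gamma$, and append the initial part of $\gamma$ to $x$ and $y$. Then $uxz^\omega,vyz^\omega\in L$ and $uyz^\omega\notin L$. On a good run, a labelling that selects $u$ must select $x$. One of the two labellings of each occurrence selects $u$. Hence phase 2 agrees with the assignment of phase 1, which therefore satisfies $F$.

*Case 2: $u,v,x,y$ violate (M), and no mixture $\delta$ satisfies $v\delta\in L$ either.* On a good run, each labelling eventually selects only $x$ or only $y$. In a sufficiently late pass through the cycle, phase 4 thus agrees with phase 3. So $F$ is satisfiable.

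*Case 3: $u,v,x,y$ violate (M), and $v\delta\in L$ for some mixture $\delta$.* We can take $\delta=r(xz)^\omega$, where $r$ and $z$ are finite concatenations of $x$ and $y$, and $z$ uses $y$. On a good run, a labelling that selects $u$ selects $z$ only finitely often. Hence all late clause phases agree with phase 1, and $F$ is satisfiable.

For the converse in these three cases, follow one satisfying assignment in all phases. Each labelling then selects always the left word or always the right word, and both concatenations are in $L$.

*Case 4: $u,x,y$ violate (R).* We reduce from periodic satisfiability (cf. [19]). Given a 3CNF $F(\bar q,\bar q')$, it asks for assignments $\alpha_0,\alpha_1,\dots$ such that $F(\alpha_j,\alpha_{j+1})$ holds for all $j$. To see that this is PSPACE-hard, let $F$ describe one step of a polynomial-space machine with a step counter. On overflow of the counter, $F$ requires acceptance and restarts the machine.

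Variable phases now choose values for $\bar q$ only. For a primed occurrence, the labellings observe $q'$ in the clause layer and $q$ in the variable layer. Thus every choice between $xy$ and $xyx$ is followed by a choice between $\varepsilon$ and $y$, made in the layer that should carry the same value.

A solution gives a run on which all these pairs of choices agree. Every concatenation is then $u(xy)^\omega\in L$. Conversely, a disagreement makes one of the two labellings select $xyx$, then $\varepsilon$, and then a word starting with $x$. So it chooses $x$ twice in a row. A good run therefore has only finitely many disagreements, and its late variable phases form a solution. ∎

Lemma 2 and Theorems 5–7 give the classification.

**Theorem 8.** *Let $\Gamma$ be a finite set of patterns.*

1. *If all patterns are tame, PATH($\Gamma$) is in NL when they all have (T), and P-complete otherwise.*
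2. *If some pattern is not tame, PATH($\Gamma$) is NP-hard. It is NP-complete if all patterns have (S) and (R), and PSPACE-complete if some pattern lacks (R).*

*These conditions are decidable. In particular, for prefix-independent patterns the problem is in NL or complete for P, NP or PSPACE.*

### C. A Tractable Parameterisation

Let the input of LTL model checking (LTL-MC) be presented as $\varphi=\neg(\psi_1\wedge\dots\wedge\psi_n)$, with arbitrary LTL formulas $\psi_i$. This is always possible with $n=1$, and a guarantee $\chi$ contributes the conjunct $\neg\chi$. Define
$$\kappa(\varphi)=\max_{\psi_i\text{ tame}}|\psi_i|\;+\sum_{\psi_i\text{ not tame}}|\psi_i| ,$$
where an empty maximum is zero. Define $\kappa_1$ in the same way, but count a conjunct as tame only if (S) and (M) hold with $s=1$. Both parameters are computable by Lemma 2, and $\kappa\le\kappa_1\le|\varphi|$.

For example, take any number of assumptions $\mathsf G(p_i\to\mathsf Xq_i)$ and $\mathsf{GF}p_i\to\mathsf{GF}(q_i\wedge\mathsf X(p_i\,\mathsf U\,r_i))$, and any guarantee $\chi$. Then $\kappa_1=O(|\chi|)$.

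**Theorem 9.**

1. *(LTL-MC, $\kappa_1$) and (LTL-MC, $\kappa+\Delta$) are in FPT.*
2. *Let $\theta$ be an LTL formula that is not tame, and let all $\psi_i$ be copies of $\theta$. Then model checking is para-coNP-hard for $\mathrm{td}+\mathrm{pw}_\varphi+\mathrm{pw}_{\mathcal A}+\Delta$. Under ETH it cannot be solved in time $2^{o(n)}(|\varphi|+|\mathcal A|)^{O(1)}$.*

*Proof.* Let $k$ be the value of $\kappa_1$ or $\kappa$. Every conjunct has length at most $k$, so the conjuncts can be classified in fpt-time. Translate the conjunction of those counted in the sum into a Büchi automaton with $2^{O(k)}$ states [20]. Form its product with $\mathcal A$, and express acceptance by a new conjunct $\mathsf{GF}p$, which is tame with $s=1$.

Now apply case (M) of Theorem 5. That algorithm does not need totality, and it is polynomial in the sizes of the block graph and of the automata for the individual conjuncts. For $\kappa_1$ we have $s=1$. For $\kappa$, a common block length $s$ is computable from $k$, since there are finitely many formulas of length at most $k$ up to renaming. The block graph has at most $|\mathcal A|\,2^{O(ks)}\Delta^{s-1}$ vertices.

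The second part follows from Theorem 7. A chain of conjunctions of variable-disjoint copies of $\theta$ has temporal depth and pathwidth $O(|\theta|)$. ∎

Thus, unless P = NP, no further formula can be moved from the sum into the maximum in $\kappa+\Delta$. Nor does it help to bound the treewidths of formula and structure together, which [1] proposed as a next step.

The summand $\Delta$ cannot be dropped either, unless FPT = W[1]. After distributing $\mathsf X$ over conjunctions, the square tiling reduction of [1] produces $\mathsf X$-formulas whose lengths are bounded in the parameter. These are tame, because they depend only on the first block once $s$ exceeds their depth.

### D. An Intermediate Pattern

One might expect every hard case to be NP-complete or PSPACE-complete. Under NETH this is false. We design a pattern that can store information but forgives suitably spaced errors. Such errors can always be introduced into a path of quasi-polynomial length, while on somewhat shorter paths they can be excluded.

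The propositions are $p,q,r_1,\dots,r_4$, three *marks* $m_1,m_2,m_3$, and $\mathit{end}$. A *fault of type $\nu$* is a finite word such that

- its first letter contains $r_\nu$, and no other letter does;
- some inner letter contains $p$, and its last letter contains $q$.

Factor a finite word greedily. Let $x_0$ be its shortest prefix that ends with a fault of any type, let $x_1$ be the shortest such prefix of the remainder, and so on. Call the word *admissible* if it contains no fault, or if $x_0,\dots,x_3$ exist and at least one of the following statements is false:
$$m_1\text{ occurs in }x_1\text{ but not in }x_2,\quad
m_2\text{ in }x_2\text{ but not in }x_1,\quad
m_3\text{ in }x_3\text{ but not in }x_2. \tag{2}$$

Let $L_*$ consist of the words in which $\mathit{end}$ occurs and the prefix before its first occurrence is admissible. This is a first-order condition, so $L_*$ is definable in LTL [21]. Like $\mathsf F\,\mathit{end}$, it lacks (S).

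**Theorem 10.** *PATH($\{L_*\}$) is NP-hard and can be solved in nondeterministic time $2^{O(\log^2 N)}$ on inputs of size $N$. Unsatisfiability of 3CNFs with $\ell$ variables reduces to it in time $2^{O(\sqrt\ell\log\ell)}$. Under NETH it is therefore neither in NP nor PSPACE-hard.*

*Proof.* NP-hardness follows from Theorem 7, the upper bound from Lemma 11, and the reduction from Lemma 13. Membership in NP would put unsatisfiability in nondeterministic time $2^{O(\sqrt\ell\log\ell)}$. PSPACE-hardness would put it in nondeterministic time $2^{O(\log^2\ell)}$. ∎

**Lemma 11.** *If a path in a structure with $N$ worlds satisfies $n$ instances of $L_*$, then some path from the same world satisfies them and reaches all their ends within $(2N+2)^{O(\log(n+1))}$ steps.*

*Proof.* A *zone* is a finite path $yzy'$ in which $z$ is nonempty, $z$ and $y'$ begin with the same world, and every world of $z$ occurs in both $y$ and $y'$. *Shortening* the zone deletes $z$, which leaves a path. A *$0$-nest* is a zone. A *$(k+1)$-nest* is a path $TxT'$, where $T$ and $T'$ are $k$-nests all of whose worlds occur in $x$. Thus a $k$-nest has $2^k$ disjoint zones.

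**Claim.** *Every path of length $(2N+2)^{k+2}$ contains a $k$-nest.*

For $k=0$, take $2N+1$ consecutive pieces of length $N+1$. One of them contains neither the first nor the last occurrence of any world. A repetition of a world within this piece gives $z$.

For the induction step, cut the path into $2N+2$ pieces that each contain a $k$-nest. Read the pieces outwards from the middle, separately on each side. On either side, one of the $N+1$ pieces contributes no new world. Take $T$ and $T'$ from these two pieces. This proves the claim.

Let $\pi$ be a shortest finite path that reaches all ends and satisfies all instances. For each instance, *protect* its first end position. If its prefix contains faults, also protect the first letter, an inner $p$-letter and the last letter of a fault ending each of $x_0,\dots,x_3$. At most $13n$ positions are protected.

Let $k$ be least with $2^k>3n$. If $|\pi|\ge(13n+1)(2N+2)^{k+3}$, there is a $(k+1)$-nest $TxT'$ without protected positions. We show that $\pi$ can then be shortened.

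Say that a zone *triggers* an instance if the shortened zone contains a fault for it. Start with all zones of $T'$. While some instance is triggered by one, two or three of the remaining zones, discard those zones. This happens at most once per instance, so some zones remain. Shorten all of them. Every instance is triggered by none or by at least four of these zones.

Fix an instance. It is unaffected if the nest lies after its end or after $x_3$. Otherwise the nest lies in some $x_j$ with $j\le3$, before its last letter, or in a prefix without faults. In the latter case put $j=0$. Let $I$ be $x_j$ without its last letter, or that prefix, respectively. Then $I$ contains no fault.

Consider a fault of type $\nu$ in the shortened version of $I$. It must span a deleted letter containing $r_\nu$, since otherwise restoring the deleted letters would give a fault in $I$. Both remaining parts $y,y'$ of the corresponding zone contain $r_\nu$. Hence the fault lies within $yy'$ and crosses the junction of $y$ and $y'$.

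If no shortened zone triggers the instance, then $I$ acquires no fault, and the protected faults survive. The factors keep their ends and their sets of worlds. So the instance remains satisfied.

Otherwise the new factors $x'_j,\dots,x'_3$ end in successive triggering zones, one in each, and the earlier factors are unchanged. We check that one statement in (2) is still false.

- If $j=3$, then $x'_3$ contains only worlds of $x_3$, so no false statement becomes true.
- If $j=1$ or $j=2$, then $x'_j$ contains the middle part $x$, and $x'_{j+1}$ lies in $T'$. Every mark in $x'_{j+1}$ therefore occurs in $x'_j$.
- Let $j=0$. A factor leading from one zone to another contains exactly the worlds of the smallest nest around both, because it includes the middle part of that nest. The nests for $x'_1$ and $x'_2$ share a zone, so one contains the other. Hence the first two statements cannot both hold.

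The shorter path satisfies every instance, a contradiction. ∎

For the lower bound we must select a few elements of an unknown set of numbers. A *box of rank $c$* is a set of numbers obtained by prescribing at most $c$ bits.

**Lemma 12.** *Let $Z$ be a nonempty set of numbers with $k$ digits in base $2^d$. Then one of the following holds.*

1. *Some box of rank $6k$ contains exactly one element of $Z$.*
2. *The union of some four boxes of rank $6k$ contains at least four elements of $Z$. The four smallest of these agree above some digit, and their values in that digit increase by at least two from each to the next.*

*Proof.* We use induction on $k$. For $k=0$, the first alternative holds. Otherwise split $Z$ by its leading digit into nonempty parts $Z_1<Z_2<\cdots$. Each of the first seven parts can be separated from the others among them by six bits of that digit. Apply the induction hypothesis to these parts, and add the separating bits to the resulting boxes.

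If one of these parts satisfies the second alternative, so does $Z$, because later parts contain only larger numbers. Otherwise each has a box isolating one element. If there are fewer than seven parts, the first alternative holds for $Z$. If there are at least seven, the boxes for $Z_1,Z_3,Z_5,Z_7$ give the second. ∎

**Lemma 13.** *From a 3CNF $F$ with $\ell$ variables one can compute, in time $2^{O(\sqrt\ell\log\ell)}$, an input of PATH($\{L_*\}$) that is positive iff $F$ is unsatisfiable.*

*Proof.* Assume $\ell=d^2$ with $d\ge2$, and identify assignments with numbers $t<2^\ell$.

After a start world, a path proceeds in *rounds*. A round chooses a clause and spells the bits $0,\dots,2\ell+1$ of an assignment that falsifies it, least significant bit first. The first round spells $0$. After a round that spells $2^\ell-1$, the path may enter a sink carrying $\mathit{end}$. Dead ends lead to a sink without $\mathit{end}$.

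A world records the clause, the bit position, the last $d$ bits and two flags for the first and last round. The structure has size $2^d\ell^{O(1)}$. It does not compare different rounds.

We create a copy of $L_*$ for every choice of

- an index $j<\ell$ and residues $\xi,\xi'$ modulo 4 with $\xi'-\xi\in\{2,3\}$;
- boxes $Q_1,\dots,Q_4$ of rank $6d+1$ that prescribe only bits above $j+1$;
- for each mark, an interval of $d$ bits and values for these bits.

In a round that spells $t$, let $\eta=\lfloor t/2^j\rfloor\bmod 4$. The world for bit $j+1$ carries $p$ if $\eta=\xi$, carries $q$ if $\eta=\xi'$, and carries all $r_\nu$ otherwise. In addition, $r_\nu$ holds at the start world and at every bit that contradicts $Q_\nu$. A mark holds at the last bit of its interval if the bits there have the chosen values. There are $2^{O(d\log\ell)}$ copies.

If $F$ is unsatisfiable, spell $0,1,\dots,2^\ell-1$. Between any $p$ and any later $q$ lies a round with $\eta=\xi+1$, which carries all $r_\nu$. So no copy has a fault.

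Now let $F$ be satisfiable, and consider any path that reaches $\mathit{end}$. We find a copy that it violates. Call $j$ *clean* if $\lfloor t/2^j\rfloor$ increases by $0$ or $1$ from each round to the next. Then $\ell$ is clean. The index $0$ is not, since otherwise every assignment would be spelled. Let $j$ be the largest index that is not clean.

Some step between consecutive rounds changes $\lfloor t/2^j\rfloor$ by $-1$, $2$ or $3$. Let $\xi$ and $\xi'$ be the values of $\eta$ in its source and target rounds, and let $\beta$ be bit $j+2$ of its source. Call every step with these three values *bad*. Put
$$X=\lfloor t/2^{j+1}\rfloor,\qquad Y=\lfloor t/2^{j+3}\rfloor .$$
Both increase by $0$ or $1$ at each step. Let $Z$ be the set of values $Y$ at the sources of bad steps. At such sources $X\bmod 4$ is fixed, so $Y$ determines $X$.

Take four boxes of rank $6d$ on the bits of $Y$. Obtain $Q_1,\dots,Q_4$ by also prescribing the value $\beta$ for bit $j+2$. Let $Y_0<Y_1<\cdots$ be the elements of $Z$ in the union of the four boxes.

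**Claim.** *The greedy factorisation has exactly one factor $x_k$ for each $Y_k$. It ends at the letter $q$ of the first bad step from $Y_k$.*

Every round carries $p$, $q$ or all $r_\nu$ at bit $j+1$. A fault of type $\nu$ therefore contains $p$ and $q$ in consecutive rounds. Between these letters lie all higher bits of the source round, so this is a bad step with source in $Q_\nu$. Conversely, such a step, extended backwards to the last $r_\nu$, is a fault.

Suppose that $x_{k-1}$ ends as claimed. Let $X_{k-1}$ and $X_k$ be the values of $X$ determined by $Y_{k-1}$ and $Y_k$, so that $X_k\ge X_{k-1}+4$. After $x_{k-1}$, and before the first bad step from $Y_k$, there is a round with $X=X_k-2$. Its bit $j+2$ differs from $\beta$, so it carries all $r_\nu$. Hence the fault at that step begins after $x_{k-1}$. For $k=0$, the start world supplies $r_\nu$.

It remains to exclude that a fault of type $\nu$ begins after $x_{k-1}$ and contains a second bad step from $Y_{k-1}$ with source in $Q_\nu$. All rounds between the two sources would have $X=X_{k-1}$. Then $\xi$ and $\xi'$ would be the only two values of $\eta$ possible for this $X$. None of these rounds would carry $r_\nu$, so the fault could not begin there. This proves the claim.

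Apply Lemma 12 to $Z$, with $d$ digits. In the first alternative, use its box four times. Then $x_0$ exists and $x_1$ does not, so the copy is violated.

In the second alternative, let $c_0,\dots,c_3$ be the values of the distinguished digit in $Y_0,\dots,Y_3$. Let the mark $m_k$ test whether this digit equals $c_{k-1}+1$, a value strictly between $c_{k-1}$ and $c_k$. Within $x_k$, the values of $Y$ that are spelled lie in $[Y_{k-1},Y_k]$ and include all numbers strictly between. Hence, among $x_1,x_2,x_3$, the mark $m_k$ occurs exactly in $x_k$. All statements in (2) hold, and the copy is violated. ∎

**Table I. Overview of model checking, the complement of PATH($\{L\}$).**

| Properties of $L$ | Examples | Complexity |
|---|---|---|
| (S), (T) | $\mathsf G(p\to\mathsf Xq)$, $\mathsf{FG}p$, $\mathsf{GF}(p\wedge\mathsf X(q\,\mathsf U\,r))$ | in NL |
| (S), (M), not (T) | $\mathsf{GF}p\to\mathsf{GF}q$, $\mathsf Fp\to\mathsf{GF}q$ | P-complete |
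| (S), (R), not (M) | $\mathsf{FG}p\vee\mathsf{FG}q$ | coNP-complete |
| not (R) | $\mathsf{FG}(p\to q\,\mathsf U\,r)$ | PSPACE-complete |
| not (S) | $\mathsf Fp$, $p\,\mathsf U\,q$, $\mathsf G(p\to\mathsf Fq)$, $L_*$ | coNP-hard |

## IV. Conclusion

Unless P = NP, arbitrarily many copies of an ω-regular assumption can be model checked in polynomial time exactly when the assumption allows splicing and merging. The polynomial algorithm is the same for all such patterns and examines one assumption at a time. It gives a parameter of the kind requested in [1], without any restriction on the temporal operators.

For patterns that have (R) but lack (S), we prove hardness but do not determine the exact complexity. By Theorem 10, under NETH a full answer needs more classes than coNP and PSPACE. Which complexities occur there remains open.
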